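# Optimal approximation of relation functions by inner products of neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how many neurons a ReLU network $\phi$ needs for $\langle\phi(x),\phi(y)\rangle$ to approximate a positive-definite kernel uniformly. Altabaa and Lafferty bounded this number by the cost of one scalar function multiplied by the length of a Mercer expansion. For Hölder classes, it is shown that the product can be replaced by a sum. A kernel on $[0,1]^d$ with an $\alpha$-Hölder feature map costs the same order of neurons as one scalar $\alpha$-Hölder function, plus $\varepsilon^{-2d/(d+4\alpha)}\log^2(1/\varepsilon)$. This holds at every depth above a constant. A lower bound shows that the result is optimal up to a constant factor at each such fixed depth, and at all such depths when $\alpha<d/2$. In the remaining cases it is optimal up to the squared logarithm. The same network has the optimal output dimension. Corresponding bounds are obtained for asymmetric relations and applied to attention.

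## 1 Introduction

Siamese networks, dual encoders and attention layers compare two objects through an inner product of learned features. This paper asks how large the feature network must be to express a given relation to accuracy $\varepsilon$.

The main theorem of Altabaa and Lafferty (2024) states that a Mercer kernel $r$ can be approximated by $\langle\phi(x),\phi(y)\rangle$ using

$$N\le d_r(\varepsilon/2)\cdot\mathcal N_{\mathcal F}\Big(\frac{\varepsilon}{4C(r)\,d_r(\varepsilon/2)}\Big)\tag{1}$$

neurons. Here $d_r(\varepsilon)$ is the number of Mercer terms needed for uniform error $\varepsilon$. The scaled eigenfunctions $\sqrt{\lambda_i}\psi_i$ lie in a class $\mathcal F$ and are bounded by $C(r)$, and $\mathcal N_{\mathcal F}$ is the worst-case number of neurons needed for one function in $\mathcal F$. The authors suggest that sharing neurons should help, and raise the problem of sharpening the bound.

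Okuno, Kim and Shimodaira (2019) had obtained rates by a similar truncation argument. More recently, Li, Zhang, Ying and Zhou (2026) gave upper bounds for asymmetric Hölder relations, again by reducing to scalar approximation. The scalar problem is well understood in terms of width and depth (Yarotsky, 2018; Shen, Yang and Zhang, 2022; Siegel, 2023; Nagler, 2026). Inserting these results into (1), however, leaves both occurrences of $d_r$. We remove both, for Hölder classes and ReLU networks. The results are as follows.

***Symmetric relations.*** Suppose that the feature map of $r$ is $\alpha$-Hölder on $[0,1]^d$, for any $\alpha>0$. For networks of depth at most $L$, where $L\ge L_0(\alpha,d)$, the worst-case number $N$ of neurons satisfies

$$\mathcal N_{\mathcal F}(\varepsilon)+m(\varepsilon)\ \lesssim\ N\ \lesssim\ \mathcal N_{\mathcal F}(\varepsilon)+m(\varepsilon)\log^2(1/\varepsilon),\qquad m(\varepsilon):=\varepsilon^{-2d/(d+4\alpha)}.$$

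The constants do not depend on $L$, and the optimal output dimension has order $m(\varepsilon)$. In particular:

| Depth | Smoothness | Order of $N$ |
|---|---|---|
| fixed, at least $L_0$ | $\alpha>0$ | $\varepsilon^{-d/(2\alpha)}/\sqrt{\log(1/\varepsilon)}$ |
| unrestricted | $\alpha<d/2$ | $\varepsilon^{-d/(3\alpha)}$ |
| unrestricted | $\alpha\ge d/2$ | $\varepsilon^{-2d/(d+4\alpha)}$, up to $\log^2(1/\varepsilon)$ |

Under the weaker eigenfunction hypothesis used for (1), we obtain $N\lesssim\mathcal N_{\mathcal F}(\varepsilon/D)+D\log^2(D/\varepsilon)$ with $D=d_r(\varepsilon/2)$.

***Asymmetric relations.*** The same bounds hold for inner products of two different Hölder feature maps. For Hölder relations without this structure, the exact order is $\varepsilon^{-d/\alpha}$ at every depth $L\ge L_0$.

***Attention mechanisms.*** Since the bounds are uniform, they control every attention weight, whatever the length of the context.

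The main new step is a code for a Hilbert-valued feature map that has the same order of length as a code for one scalar function. It preserves inner products, and a small network can decode it locally.

## 2 Neuron complexity of symmetric inner product relations

Throughout, $\mathcal X=[0,1]^d$ and $\alpha>0$. Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\alpha$ and $d$. The accuracy $\varepsilon$ is smaller than a constant of this kind.

**Preliminaries: kernels with Hölder features.** Let $\mathcal F$ be the unit ball of $C^\alpha(\mathcal X)$. Its members have all derivatives of order at most $\lceil\alpha\rceil-1$ bounded by $1$, and those of top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $1$.

Let $\mathcal R^\alpha$ consist of the positive semidefinite kernels whose reproducing kernel Hilbert space $\mathcal H$ has its unit ball inside $\mathcal F$. For $\alpha\le1$ this means

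$$r(x,x)\le1,\qquad r(x,x)-2r(x,y)+r(y,y)\le\|x-y\|^{2\alpha}.$$

We write $\operatorname{rank}r=\dim\mathcal H$, which may be infinite.

**Preliminaries: networks.** Let $\mathcal V_{N,L}$ be the class of ReLU multi-layer perceptrons with between $1$ and $L$ hidden layers, at most $N$ hidden neurons in total, and an affine output layer. Weights are unrestricted, there are no skip connections, and $L=\infty$ is allowed. For $N,L>0$ put $\ell=\min(N,L)$ and

$$\Gamma(N,L)=N^2\ell\log(eN/\ell),\qquad \mathcal N_L(\varepsilon)=\min\{N\in\mathbb N:\Gamma(N,L)\ge\varepsilon^{-d/\alpha}\}.$$

The function $\Gamma$ is nondecreasing in each argument and homogeneous of degree three. It satisfies

$$\Gamma(tN,L)\ge\min(t^2,t^3)\,\Gamma(N,L)\quad(t>0),\qquad N^2\log(eN)\le\Gamma(N,L)\le N^3\quad(N,L\ge1).\tag{2}$$

Hence changing $\varepsilon$ or $L$ by a constant factor changes $\mathcal N_L(\varepsilon)$ by at most a constant factor. Corollary 2 will identify $\mathcal N_L$ with the scalar cost $\mathcal N_{\mathcal F}$.

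**Preliminaries: splines.** Let $p=\lceil\alpha\rceil+1$, and let $M$ be the tensor-product cardinal B-spline of order $p$, supported on $[0,p]^d$. Put $M_{k,i}(x)=M(2^kx-i)$ for $i\in I_k=\{1-p,\dots,2^k-1\}^d$. We use these standard facts on $\mathcal X$ (DeVore and Popov, 1988):

- For each $k$, the $M_{k,i}$ are nonnegative and sum to one. Their spans $S_k$ are nested.
- The coefficients of a member of $S_k$ are bounded by a constant times its supremum norm.
- There are uniformly bounded linear maps $Q_k:C(\mathcal X)\to S_k$ with $\|f-Q_kf\|_\infty\lesssim2^{-k\alpha}$ for $f\in\mathcal F$.

Let $r\in\mathcal R^\alpha$ and $Q_{-1}=0$. The coefficients of $(Q_k-Q_{k-1})f$ are linear functionals of $f\in\mathcal H$ of norm $O(2^{-k\alpha})$. By the Riesz theorem, the feature map $\Phi(x)=r(x,\cdot)$ has an expansion

$$\Phi=\sum_{k\ge0}\sum_{i\in I_k}v_{k,i}M_{k,i},\qquad\|v_{k,i}\|\lesssim2^{-k\alpha}.\tag{3}$$

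We need three lemmas. The first is a weighted version of the sharp Johnson–Lindenstrauss theorem of Jain (2026), which extends work of Alon and Klartag (2017). The proof is Jain's matrix version of the walk of Lovett and Meka (2015), with barriers that depend on the pair of vectors.

**Lemma 1 (Dimension reduction).** *Let $U_1,\dots,U_m$ be subsets of a Hilbert space with $|U_a|\le m2^{ad}$. There is a linear map $S$ into $\mathbb R^m$ such that*

$$|\langle Su,Sw\rangle-\langle u,w\rangle|\lesssim\sqrt{(a+a')/m}\;\|u\|\|w\|\qquad(u\in U_a,\ w\in U_{a'}).$$

*In particular, $\|Su\|\lesssim\|u\|$ for these vectors.*

*Proof.* Discard zero vectors, and suppose that the rest lie in $\mathbb R^D$ with $D>m$. Choose a constant $\kappa$ with

$$\sum_{a,a'\ge1}2^{(a+a')d+1}e^{-\kappa^2(a+a')/64}\le1/32.$$

Let $\mathcal C$ be the compact convex set of symmetric matrices $A$ with $\|A\|_{\rm op}\le1$ and

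$$|\langle Au,w\rangle|\le\kappa\sqrt{(a+a')/D}\;\|u\|\|w\|\qquad(u\in U_a,\ w\in U_{a'}).\tag{4}$$

Start a standard Brownian motion, for the Frobenius norm, at $A_0=0$. Whenever it reaches the relative boundary of its current face of $\mathcal C$, continue within the smallest face containing the new point. The dimension $f_t$ of the current face is nonincreasing, there are finitely many phases, and $A_t$ is a continuous martingale. At time $\tau=32/D$, the Itô isometry gives

$$D\ge\mathbb E\|A_\tau\|_F^2=\int_0^\tau\mathbb Ef_t\,dt\ge\tau\,\mathbb Ef_\tau,$$

so $\mathbb Ef_\tau\le D^2/32$.

The martingale $\langle A_tu,w\rangle/(\|u\|\|w\|)$ has quadratic variation at most $t$. Thus (4) is tight at time $\tau$ with probability at most $2e^{-\kappa^2(a+a')/64}$. The number $s$ of tight constraints therefore has mean at most $m^2/32\le D^2/32$.

Suppose that $A_\tau$ has $q$ eigenvalues in $(-1,1)$. A symmetric matrix supported on the span of their eigenvectors is a direction of the current face whenever it preserves the tight constraints. Hence $q^2/2\le f_\tau+s$, and some outcome $A$ has $q\le D/2$. After replacing $A$ by $-A$ if necessary, at least $D/4$ of its eigenvalues equal $-1$. The map $(I+A)^{1/2}$ then has rank at most $3D/4$, and it changes $\langle u,w\rangle$ by $\langle Au,w\rangle$.

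Repeat this step on the images until the dimension is at most $m$. The sum of $D^{-1/2}$ over all steps is at most $8m^{-1/2}$. Since $a\le m$, squared norms grow by a factor of at most $e^{8\sqrt2\kappa}$. Summing (4) over the steps proves the lemma. ∎

The second lemma stores a table of binary words. It uses the bit extraction technique of Bartlett, Maiorov and Meir (1998), arranged so that long words are not carried through many layers.

**Lemma 2 (Tables).** *Let $n,b,N$ be positive integers with $b\log(eb)\le N$ and $nb\log(eb)\le\Gamma(N,L)$. Every map $\{0,\dots,n-1\}\to\{0,1\}^b$ is the restriction of a network with $O(N)$ neurons and $O(\min(N,L))$ layers.*

*Proof.* Assume $L\le N$, as we may. All quantities below range over finite sets. A univariate function that is affine on each of $s$ consecutive parts of such a set is computed exactly by one layer of $O(s)$ neurons. Also, $\xi z=\mathrm{ReLU}(\xi+z-1)$ for $\xi\in[0,1]$ and $z\in\{0,1\}$. We can therefore select one of $s$ numbers in $[0,1]$ by its index, using $O(s)$ neurons and $O(1)$ layers.

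Set

$$c=\min(b,L),\quad t=\lceil b/c\rceil,\quad B=\max(b,L),\quad h=1+\lfloor\log_2(N/B)\rfloor,\quad g=\lfloor Lh/c\rfloor.$$

Then $tc\le2b$, $\ tL2^h\le4N$, $\ g\ge Lh/(2c)$, and $h\gtrsim\log(eN/B)\ge\log(eN/L)/\log(eb)$.

Cut each word into $t$ chunks of $c$ bits, padding with zeros. Divide the addresses into consecutive groups of $g$. For each group and each of the $t$ chunk positions, concatenate the $g$ chunks to form the binary digits of a number in $[0,1)$, called a register. The number of registers is

$$t\lceil n/g\rceil\le t+4nb/(Lh)\lesssim N^2.$$

Arrange the groups in an array with $\lceil N/t\rceil$ columns and $O(N)$ rows.

*Fetching.* Two divisions, each with $O(N)$ possible quotients, give the row and column of the input address and its position $v$ within its group. The $O(N)$ registers in that row are linear functions of the row indicators. Select the $t$ registers in the required column. This takes $O(N)$ neurons and $O(1)$ layers.

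*Shifting.* Initialize a counter at $vc<Lh$. In each of $L$ stages, let $\mu$ be the minimum of $h$ and the counter. Replace each register $\xi$ by the fractional part $\{2^\mu\xi\}$, and subtract $\mu$ from the counter. Computing the $h+1$ candidates and selecting one takes $O(2^h)$ neurons per register and $O(1)$ layers. The total is $O(tL2^h)=O(N)$ neurons. Each register now begins with the desired chunk.

*Unpacking.* Let $c'\in[c,2c)$ be a power of two. In round $\nu=1,\dots,\log_2c'$, replace every register $\xi$ by the pair $\xi,\{2^{c'/2^\nu}\xi\}$, using $c'/2^\nu$ successive doublings. Each round takes $O(tc)$ neurons. The leading bits of the final registers give the word. Unpacking takes $O(c)$ layers and $O(b\log(eb))$ neurons in all. ∎

The third lemma combines standard devices to evaluate splines. For $\sigma\in\{0,\dots,p\}^d$, write $i\equiv\sigma$ for coordinatewise congruence modulo $p+1$. Splines of one level in one congruence class have disjoint supports.

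**Lemma 3 (Localization).** *Fix a constant $A$. Let $R\ge2$ be an integer with $2^k\le R^A$. For each $\sigma$, a network with $O(R)$ neurons and $O(1)$ layers computes $\iota(x)\in\mathbb R^d$ and $\gamma(x)\in[0,1]$ such that, on $\mathcal X$,*

$$\iota(x)=i\ \text{ if }i\equiv\sigma\text{ and }M_{k,i}(x)>0,\qquad\Big|\gamma(x)-\sum_{i\equiv\sigma}M_{k,i}(x)\Big|\le R^{-A}.$$

*Proof.* On the supports in question, $(2^kx_a-\sigma_a)/(p+1)+1$ is nonnegative and has fractional part at most $p/(p+1)$. Its integer part determines $i_a$. Compute this by long division in base $R$. Each of the $O(1)$ digits is a staircase with $O(R)$ steps, whose ramps can be placed in the excluded intervals.

Let $M_1$ be the univariate spline. By its symmetry,

$$\sum_{i\equiv\sigma}M_{k,i}(x)=\prod_{a=1}^dM_1\Big(\tfrac p2+\operatorname{dist}\big(2^kx_a,\ \sigma_a+\tfrac p2+(p+1)\mathbb Z\big)\Big).$$

Since $\operatorname{dist}(t,\mathbb Z)=\operatorname{dist}(\operatorname{dist}(t,R\mathbb Z),\mathbb Z)$, each distance is a composition of $O(1)$ maps with $O(R)$ linear pieces. As $M_1$ is a combination of truncated powers, only $O(1)$ multiplications of bounded numbers remain. A network of width $O(R)$ and depth $s$ multiplies two bounded numbers with error $O(R^{-s})$ (Lu, Shen, Yang and Zhang, 2021). Take $s$ to be a large constant and clip the result to $[0,1]$. ∎

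**Theorem 1 (Upper bound for symmetric relations).** *There is $L_0=L_0(\alpha,d)$ with the following property. Let $L_0\le L\le\infty$, let $r\in\mathcal R^\alpha$, and put $m=\min\{\operatorname{rank}r,\,m(\varepsilon)\}$. There is $\phi\in\mathcal V_{N,L}$ with output dimension $O(m)$ such that*

$$\sup_{x,y\in\mathcal X}|r(x,y)-\langle\phi(x),\phi(y)\rangle|\le\varepsilon,\qquad N\lesssim\mathcal N_L(\varepsilon)+m\log^2(1/\varepsilon).$$

*Proof.* Let $K$ be a large integer, and put $\delta=2^{-K\alpha}$ and $\rho=2\alpha/(d+4\alpha)<1/2$. Then $m(\delta)=2^{\rho Kd}$. It suffices to prove the size bounds at $\varepsilon=\delta$ with error $O(\delta)$ and depth $O(L)$, since $\delta$ and $L$ can then be rescaled by constants.

*Step 1: reducing the dimension.* Truncate (3) after level $K$. This changes the kernel by $O(\delta)$.

Suppose first that $\operatorname{rank}r>m(\delta)$. Let $J=\lceil\rho K\rceil$, and let $P$ be the orthogonal projection onto the span of the $v_{k,i}$ with $k\le J$. Apply Lemma 1 to

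$$U_a=\{(I-P)v_{J+a,i}:i\in I_{J+a}\},\qquad1\le a\le K-J,$$

with target dimension a large constant times $2^{Jd}$, which exceeds $K$. Put $w_{k,i}=Pv_{k,i}\oplus S(I-P)v_{k,i}$. The splines of each level form a partition of unity, so the kernel changes by at most a constant times

$$\sum_{a,a'\ge1}2^{-(2J+a+a')\alpha}\sqrt{a+a'}\;2^{-Jd/2}\lesssim2^{-J(2\alpha+d/2)}\le\delta.$$

If instead $0<\operatorname{rank}r\le m(\delta)$, put $w_{k,i}=v_{k,i}$ and $J=\max\{\lceil\rho K/2\rceil,\lceil d^{-1}\log_2\operatorname{rank}r\rceil\}$.

In both cases $\rho K/2\le J\le\rho K+1$, and we have a map

$$\Psi=\sum_{k\le K}\sum_iw_{k,i}M_{k,i},\qquad\|w_{k,i}\|\lesssim2^{-k\alpha},$$

whose kernel is within $O(\delta)$ of $r$. It takes values in a space of dimension $O(m)$, and $m\lesssim2^{Jd}$.

*Step 2: encoding the coefficients.* Fix $\theta\in(0,1/4)$ so small that

$$2\theta\alpha<\frac{(1-\theta)d}2,\qquad\frac{\rho(\alpha+\theta d)}{1-\theta}\le\frac\alpha2.\tag{5}$$

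Let $j_*=\lceil J/(1-\theta)\rceil$, so that $K\lesssim j_*\le K$. We index levels by $j=K-k$. For each $0\le j\le j_*$, we will replace the coefficients at level $K-j$ by vectors $A_jz_{j,i}$. Here $A_j$ is a matrix independent of $i$, with columns of norm $O(1)$, and

$$z_{j,i}\in\{0,1\}^{b_j},\qquad b_j\lesssim(j+1)2^{(1-\theta)jd}.\tag{6}$$

Signed numbers are written as differences of binary numbers, so they are linear in their bits.

For $j=j_*$, merge all levels $k\le K-j_*$ into one spline of level $K-j_*$. Its coefficients have norm $O(1)$. Rounding each coordinate to $O(K)$ bits gives Euclidean error at most $\delta$. This uses $O(K2^{Jd})$ bits per coefficient, as (6) requires.

Now let $j<j_*$. For real $l\ge0$, let $P_l$ be the orthogonal projection onto the span of the original vectors $w_{k,i}$ with $k\le l$. Its rank is $O(2^{ld})$, and $\|(I-P_l)\Psi(y)\|\lesssim2^{-l\alpha}$. Put

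$$P=P_{(1-\theta)j},\qquad Q=P_{(1+\theta)j}-P,\qquad q=\lceil2^{(1-\theta)jd}\rceil,\qquad T=\operatorname{conv}\{\pm Q\Psi(y):y\in\mathcal X\}.$$

For a standard Gaussian vector $g$, the bound on a maximum of Gaussians, applied level by level, gives

$$\mathbb E\sup_{t\in T}|\langle g,t\rangle|\lesssim\sum_{k>(1-\theta)j}2^{-k\alpha}\sqrt{k+1}\lesssim\sqrt{j+1}\;2^{-(1-\theta)j\alpha}.$$

We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). If $G$ has $q$ rows and independent $N(0,1/q)$ entries, then for every bounded set $T'$,

$$\mathbb E\sup_{t\in T'}\big|\|Gt\|-\|t\|\big|\lesssim q^{-1/2}\,\mathbb E\sup_{t\in T'}|\langle g,t\rangle|.$$

Apply this to $T$ and to the unit ball of the range of $Q$. By Markov's inequality and the first condition in (5), there is $G:\operatorname{range}Q\to\mathbb R^q$ with

$$\sup_{t\in T}(\|t\|-\|Gt\|)\lesssim2^{-(1+\theta)j\alpha},\qquad\|G\|_{\rm op}\lesssim2^{\theta jd}.$$

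Let $w=w_{K-j,i}$, so that $\|w\|\lesssim\delta2^{j\alpha}$. We use a duality argument familiar from the theory of Kolmogorov widths (Kashin, 1977). By the minimax theorem,

$$\min_{\|\zeta\|\le\|w\|}\max_{t\in T}\langle Qw-G^\top\zeta,t\rangle=\max_{t\in T}\big(\langle w,t\rangle-\|w\|\|Gt\|\big)\lesssim\|w\|\,2^{-(1+\theta)j\alpha}.$$

Take a minimizer $\zeta$ and put $w'=Pw+G^\top\zeta$. Since $w-w'=(Qw-G^\top\zeta)+(I-P_{(1+\theta)j})w$, we obtain

$$\sup_y|\langle w-w',\Psi(y)\rangle|\lesssim\delta2^{-\theta j\alpha},\qquad\|w-w'\|\lesssim\delta2^{j(\alpha+\theta d)}.\tag{7}$$

The same $G$ serves every $i$. Thus $w'$ is a fixed linear function of the $O(q)$ coordinates of $Pw$ and $\zeta$, each of size $O(\delta2^{j\alpha})$. Rounding each to $O(j+1)$ bits moves $w'$ by at most $\delta2^{-\theta j\alpha}$. This gives (6) and preserves (7). The columns of $A_j$ have norm $O(\delta2^{j(\alpha+\theta d)})$, which is $O(\sqrt\delta)$ by the second condition in (5).

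Define

$$\widetilde\Psi=\sum_{j=0}^{j_*}A_j\sum_{i\in I_{K-j}}z_{j,i}M_{K-j,i},\qquad E=\widetilde\Psi-\Psi.$$

Summing (7) over $j$, and including the merged level, gives

$$|\langle E(x),\Psi(y)\rangle|\lesssim\delta,\qquad\|E(x)\|\lesssim\delta2^{j_*(\alpha+\theta d)}\lesssim\sqrt\delta.$$

The kernels of $\widetilde\Psi$ and $\Psi$ differ by $\langle E(x),\Psi(y)\rangle+\langle\Psi(x),E(y)\rangle+\langle E(x),E(y)\rangle$, which is therefore $O(\delta)$.

*Step 3: building the network.* Let $\bar N=\mathcal N_L(\delta)$, so that $\Gamma(\bar N,L)\ge2^{Kd}$. By (6),

$$|I_{K-j}|\,b_j\log(eb_j)\lesssim2^{Kd}(j+1)^22^{-\theta jd}\lesssim2^{-\theta jd/2}\,\Gamma(\bar N,L).$$

Enumerate $I_{K-j}$ by an affine function. By (2), Lemma 2 stores the table $i\mapsto z_{j,i}$ with

$$N_j\lesssim2^{-\theta jd/6}\bar N+b_j\log(eb_j)$$

neurons. These bounds sum to $O(\bar N+K^22^{Jd})$.

For each $j$ and $\sigma$, apply Lemma 3 with $k=K-j$ and $R=2^{Jd}$. Since $J\gtrsim K$, we can choose its constant $A$ so that $2^K\le R^A$ and $R^{-A}\sum_jb_j\le\delta$. Feed $\iota(x)$ to a copy of the $j$-th table and clip the outputs to $[0,1]$. For each output $z$, form the neuron $\mathrm{ReLU}(\gamma(x)+z-1)$.

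If $M_{K-j,i}(x)>0$ for some $i\equiv\sigma$, these neurons equal $\gamma(x)z_{j,i}$. Otherwise they lie in $[0,R^{-A}]$. In both cases they approximate $\sum_{i\equiv\sigma}z_{j,i}M_{K-j,i}(x)$ to within $R^{-A}$ in each coordinate. The output layer applies $A_j$ and sums over $j$ and $\sigma$. The result $\phi$ satisfies $\|\phi(x)-\widetilde\Psi(x)\|\lesssim\delta$. Since $\widetilde\Psi$ is bounded, the kernel of $\phi$ is within $O(\delta)$ of $r$.

Run the subnetworks in parallel, starting them so that they all finish in the same layer. Only $x$ has to be carried to their first layers. The depth is $O(\min(L,\bar N+K^22^{Jd}))$, so the total number of neurons is $O(\bar N+K^22^{Jd})$. Finally, $2^{Jd}\lesssim m+2^{\rho Kd/2}$, and $K^22^{\rho Kd/2}\lesssim2^{Kd/3}\le\bar N$. This proves the theorem. ∎

**Remark.** Plain projection onto the range of $P_j$ in Step 2 would keep about $2^{jd}$ coordinates per coefficient. Every level would then cost at least as much as the finest one. The map $G$ saves a factor $2^{\theta jd}$, which makes both the costs and the errors summable.

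## 3 Lower bounds for inner product relations

The bounds of Bartlett, Harvey, Liaw and Mehrabian (2019) give VC dimension $O(N^2\min\{L\log(eN),N\})$. This exceeds the order of $\Gamma(N,L)$ for some depths close to $N$. We refine their layer-by-layer count to cover all depths.

We use Warren's (1968) theorem: for $s\ge W$ polynomials of degree at most $D$ on $\mathbb R^W$, the set where none of them vanishes has at most $(4eDs/W)^W$ connected components.

**Lemma 4 (Sign vectors).** *On any $n$ points, the scalar networks in $\mathcal V_{N,L}$ produce at most $\exp\big(O(\Gamma(N,L)+N^2\log(en))\big)$ sign vectors in $\{\pm1\}^n$.*

*Proof.* There are at most $2^N$ architectures, so fix one. Its widths are $k_0=d,\ k_1,\dots,k_\ell,\ k_{\ell+1}=1$. Layer $j$ has $W_j=k_j(k_{j-1}+1)$ parameters. Put $W=\sum_jW_j\lesssim N^2$ and $D=\sum_{j\ge1}k_j\le N+1$.

A small change of the biases makes every pre-activation nonzero at the given points, without changing nonzero output signs. A *pattern* is a realizable list of the strict signs of all pre-activations, including the output. We count patterns.

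*At most $W$ points.* Fix the signs before layer $j$. The pre-activations in layer $j$ are then at most $Wk_j$ polynomials, each affine in the parameters of any one layer. Choose a parameter vector for each strict sign vector of these polynomials. Rescale the variables so that these representatives lie in $(-1,1)^W$.

Substitute the Chebyshev polynomial $T_{k_l}(z)$ of a new variable $z$ for each variable of layer $l$, and add the $2W$ polynomials $T_{k_l}(z)\pm1$. All degrees are at most $D$. The set $T_k^{-1}((-1,1))$ consists of $k$ disjoint open intervals, each mapped onto $(-1,1)$. So each representative has $\prod_lk_l^{W_l}$ preimages, and all preimages of all representatives lie in different components. By Warren's theorem, the number of sign vectors is at most

$$(4e(k_j+2))^W\prod_l(D/k_l)^{W_l}\le\exp\big(O(N^2(1+\log k_j))\big).$$

Here we used $k_l\log(D/k_l)\le D$. Multiplying over $j$ and using concavity of the logarithm gives at most $e^{O(\Gamma(N,L))}$ patterns.

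*Any number of points.* Let $a$ range over pairs consisting of a point and a neuron, the output included. For a pattern $\pi$, let $P_a^\pi$ be the pre-activation computed with the activations prescribed by $\pi$. It is a polynomial in the parameters $\vartheta$, of degree at most $N+1$. It depends on $\pi$ only through the signs at the point occurring in $a$.

For small positive numbers $\tau_a$, all the closed sets

$$\Omega_\pi=\{\vartheta:\pi_aP_a^\pi(\vartheta)\ge\tau_a\text{ for all }a\}$$

are nonempty. By induction on the layers, every member of $\Omega_\pi$ has pattern $\pi$.

By Sard's theorem, we can choose the $\tau_a$ so that the defining gradients are independent on each of the finitely many sets

$$Z_{A,\pi}=\{\vartheta:\pi_aP_a^\pi(\vartheta)=\tau_a\text{ for }a\in A\}.$$

These sets are smooth manifolds, and are empty when $|A|>W$. Choose $\vartheta_0$ so that $\|\vartheta-\vartheta_0\|^2$ has only nondegenerate critical points on each of them; almost every point has this property (Milnor, 1963, §6). The critical points are nonsingular solutions of the Lagrange system, which has at most $2W$ equations of degree at most $N+1$. By Bézout's theorem, each manifold has at most $(N+1)^{2W}$ of them.

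A point of $\Omega_\pi$ nearest to $\vartheta_0$ is critical on $Z_{A,\pi}$, where $A$ is its set of tight constraints. This point determines $\pi$. The manifold $Z_{A,\pi}$ is determined by $A$ and a pattern on at most $W$ points. Hence the number of patterns is at most

$$(nD+1)^W\,e^{O(\Gamma(N,L))}\,(N+1)^{2W},$$

and (2) completes the proof. ∎

The lower bound allows two different encoders and the weaker $L^2$ norm.

**Theorem 2 (Lower bound).** *Let $1\le L\le\infty$. Suppose that for every $r\in\mathcal R^\alpha$ there are $\phi,\psi\in\mathcal V_{N,L}$ with $\|r(x,y)-\langle\phi(x),\psi(y)\rangle\|_{L^2(\mathcal X^2)}\le\varepsilon$. Then*

$$N\gtrsim\mathcal N_L(\varepsilon)+m(\varepsilon).$$

*Moreover, some $r\in\mathcal R^\alpha$ requires output dimension $\gtrsim m(\varepsilon)$, whatever the size of the networks.*

*Proof.* Fix a smooth function $0\le g\le1$, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Divide $[0,1/2]^d$ into $n=q^d$ cubes of side $h=1/(2q)$, with lower corners $a_i$. Put $g_i(x)=g((x-a_i)/h)$ and $g_0(x)=g(2x-\mathbf 1)$. For a constant $c_0>0$,

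$$c_0\Big(s_0g_0+h^\alpha\sum_{i=1}^ns_ig_i\Big)\in\mathcal F\qquad\text{whenever all }|s_i|\le1.\tag{8}$$

The kernel $c_0^2h^{2\alpha}\sum_{i=1}^ng_i(x)g_i(y)$ lies in $\mathcal R^\alpha$ and has $n$ eigenvalues of order $h^{2\alpha+d}$. By the Schmidt–Eckart–Young theorem, its $L^2$ distance from kernels of rank at most $n/2$ is $\gtrsim n^{-1/2-2\alpha/d}$. So error $\varepsilon$ requires rank $\gtrsim m(\varepsilon)$. The rank of $\langle\phi(x),\psi(y)\rangle$ is at most the output dimension, and also at most $N+1$. This proves both claims involving $m(\varepsilon)$.

For $\omega\in\{\pm1\}^n$, let $f_\omega=c_0(g_0+h^\alpha\sum_i\omega_ig_i)$. The kernel $f_\omega(x)f_\omega(y)$ lies in $\mathcal R^\alpha$. In its approximation, fix a suitable $y$ with $g_0(y)=1$ and divide by $c_0$. This gives a scalar network $u_\omega\in\mathcal V_{N,L}$ with

$$\|f_\omega-u_\omega\|_{L^2}\lesssim\varepsilon.\tag{9}$$

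Choose $q$ so that $h^\alpha\asymp\varepsilon$ and $h^\alpha/\varepsilon$ exceeds a large constant. For $t$ uniform in $[1/4,3/4]^d$, Chebyshev's inequality shows that the expected fraction of indices with $\omega_iu_\omega(a_i+ht)\le0$ is at most $1/8$. Hence there is one $t$ for which this fraction is at most $1/4$ for at least half of all $\omega$. Perturb the output biases to remove zero values at the points $a_i+ht$.

A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements. The networks therefore produce at least $e^{n/8}/2$ sign vectors on these points. Lemma 4 gives $n\lesssim\Gamma(N,L)+N^2\log(en)$. Writing $\log(en)=\log(en/N^2)+2\log N$ and using (2), we get $n\lesssim\Gamma(N,L)$. Since $n\asymp\varepsilon^{-d/\alpha}$, it follows that $N\gtrsim\mathcal N_L(\varepsilon)$. ∎

**Corollary 1 (Exact orders).** *For $L\ge L_0$, let $N^*(\varepsilon,L)$ be the least number of neurons with which symmetric inner products approximate every $r\in\mathcal R^\alpha$ uniformly to accuracy $\varepsilon$.*

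1. *For fixed $L$, as $\varepsilon\to0$, we have $N^*(\varepsilon,L)\asymp\varepsilon^{-d/(2\alpha)}/\sqrt{L\log(1/\varepsilon)}$.*
2. *If $\alpha<d/2$, then $N^*(\varepsilon,L)\asymp\mathcal N_L(\varepsilon)$ uniformly in $L$. In particular, $N^*(\varepsilon,\infty)\asymp\varepsilon^{-d/(3\alpha)}$.*
3. *If $\alpha\ge d/2$, then $m(\varepsilon)\lesssim N^*(\varepsilon,\infty)\lesssim m(\varepsilon)\log^2(1/\varepsilon)$.*

*Proof.* Combine Theorems 1 and 2 with the definition of $\mathcal N_L$. The exponent $2d/(d+4\alpha)$ is always less than $d/(2\alpha)$. It is less than $d/(3\alpha)$ exactly when $\alpha<d/2$. ∎

The bound (1) assumes only that individual scaled eigenfunctions lie in $\mathcal F$. The product becomes a sum under that hypothesis too.

**Corollary 2 (A sum in place of the product).** *Let $L\ge L_0$, and let $\mathcal N_{\mathcal F}(\varepsilon)$ be the least $N$ for which $\mathcal V_{N,L}$ approximates every member of $\mathcal F$ uniformly to accuracy $\varepsilon$. Then $\mathcal N_{\mathcal F}\asymp\mathcal N_L$.*

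*Let $r$ be any Mercer kernel on $\mathcal X$ with $\sqrt{\lambda_i}\psi_i\in\mathcal F$ for $i\le D=d_r(\varepsilon/2)$. Then some $\phi\in\mathcal V_{N,L}$ achieves $\sup_{x,y}|r(x,y)-\langle\phi(x),\phi(y)\rangle|\le\varepsilon$ with*

$$N\lesssim\mathcal N_{\mathcal F}(\varepsilon/D)+D\log^2(D/\varepsilon).$$

*Proof.* The argument following (9) gives $\mathcal N_{\mathcal F}\gtrsim\mathcal N_L$. For the converse, let $f\in\mathcal F$ and put $\tilde f=(2+f)/3$, so that $\tilde f\in\mathcal F$ and $\tilde f\ge1/3$. Apply Theorem 1 to the rank-one kernel $\tilde f(x)\tilde f(y)$ and fix $y$.

Let $r_D$ be the truncated Mercer expansion. The unit ball of the Hilbert space of $r_D/D$ consists of the functions $D^{-1/2}\sum_{i\le D}a_i\sqrt{\lambda_i}\psi_i$ with $\|a\|_2\le1$. These lie in $\mathcal F$, which is convex and symmetric. Apply Theorem 1 to $r_D/D$ with accuracy $\varepsilon/(2D)$. ∎

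**Remark.** For a fixed kernel, $C(r)$ lies between $\|\sqrt{\lambda_1}\psi_1\|_\infty$ and $1$, so it does not affect the order of (1) in $\varepsilon$. The first term in Corollary 2 is thus smaller than (1) by a factor of order $D$. For kernels of infinite rank, the ratio of the whole bound to (1) tends to zero.

## 4 Neuron complexity of asymmetric inner product relations

Altabaa and Lafferty treat two asymmetric classes. For kernels of reproducing kernel Banach spaces with a Hilbert feature space, they prove approximability without a rate. For general continuous relations, their bound is $O(\varepsilon^{-2d/\alpha})$ in the Hölder case $\alpha\le1$. For the latter class, the encoders of Li et al. (2026) have order $D^{3/2}$ neurons at output dimension $D$. In part 2 below, the number of neurons has the same order as the output dimension.

**Theorem 3.** *Let $L\ge L_0$, and consider uniform approximation to accuracy $\varepsilon$ by $\langle\phi(x),\psi(y)\rangle$ with $\phi,\psi\in\mathcal V_{N,L}$.*

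1. *Suppose $r(x,y)=\langle\Phi(x),\Phi'(y)\rangle$ for Hilbert-valued maps such that $\langle\Phi(\cdot),v\rangle$ and $\langle\Phi'(\cdot),v\rangle$ lie in $\mathcal F$ for every unit vector $v$. Then $N\lesssim\mathcal N_L(\varepsilon)+m(\varepsilon)\log^2(1/\varepsilon)$ and output dimension $O(m(\varepsilon))$ suffice. The lower bounds of Theorem 2 apply to this class.*
2. *Suppose only that all sections $r(x,\cdot)$ and $r(\cdot,y)$ lie in $\mathcal F$. Then the worst-case number of neurons and the worst-case output dimension both have order $\varepsilon^{-d/\alpha}$.*

*Proof.* For part 1, both maps have expansions of the form (3). These series extend them to $\mathbb R^d$, with supports in $[-p,p+1]^d$. Let $a=p\mathbf 1$ and $a'=(3p+1)\mathbf 1$, and fix an integer $s$ with $2^s\ge4p+2$. The map

$$\Theta(x)=\Phi(2^sx-a)+\Phi'(2^sx-a')$$

again has an expansion of the form (3). For $x\in\mathcal X$ it satisfies $\Theta(2^{-s}(x+a))=\Phi(x)$ and $\Theta(2^{-s}(x+a'))=\Phi'(x)$. The proof of Theorem 1 used only (3), so it gives a network $\eta$ for the kernel of $\Theta$. Take $\phi(x)=\eta(2^{-s}(x+a))$ and $\psi(y)=\eta(2^{-s}(y+a'))$. The lower bounds apply because the class contains $\mathcal R^\alpha$.

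For part 2, choose $K$ so that $2^{-K\alpha}$ is comparable to a small constant times $\varepsilon$. Applying $Q_K$ in each variable approximates $r$ to within $O(2^{-K\alpha})$ by a sum $\sum_{i,i'}c_{ii'}M_{K,i}(x)M_{K,i'}(y)$ with bounded coefficients. Use Lemma 3 with $R=2^K$ and a large constant $A$. For $i\equiv\sigma$, the neuron $\mathrm{ReLU}(\gamma(x)-\|\iota(x)-i\|_1)$ is within $R^{-A}$ of $M_{K,i}(x)$. So a network $\eta$ of constant depth with $O(2^{Kd})$ neurons approximates all these splines. Take $\phi=\eta$ and $\psi=(c_{ii'})\eta$.

The converse is a classical singular value argument. In (8), take $q$ to be a power of two, and let $H$ be an $n\times n$ Hadamard matrix. The relation $c_0h^\alpha\sum_{i,i'}H_{ii'}g_i(x)g_{i'}(y)$ has its sections in $\mathcal F$, and it has $n$ singular values of order $h^\alpha n^{-1/2}$. Every approximation of rank at most $n/2$ therefore has error $\gtrsim h^\alpha\asymp n^{-\alpha/d}$. ∎

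## 5 Application: Attention weights

Let a score $r$ assign weights proportional to $e^{r(q,x_i)}$ to the elements of a context $x_1,\dots,x_n$, given a query $q$.

**Corollary 3.** *If $r$ belongs to either class in Theorem 3, dot-product attention with encoders of the stated size reproduces every weight to within a factor $e^{\pm2\varepsilon}$. The same encoders work for all queries and for contexts of every length.*

*Proof.* A uniform error of $\varepsilon$ in the scores changes the numerator and the denominator of each softmax weight by factors in $[e^{-\varepsilon},e^\varepsilon]$. ∎

For the first class, the keys and queries have dimension $O(\varepsilon^{-2d/(d+4\alpha)})$. The exponent is less than $2$ for every $d$.

## 6 Discussion

The cost of a smooth positive-definite relation has two sources. The network must store about $\varepsilon^{-d/\alpha}$ bits, as it must for a single function, and depth reduces the number of neurons this takes. Its last hidden layer must also span about $\varepsilon^{-2d/(d+4\alpha)}$ dimensions, and depth does not help with that. Rank exponents of this type are familiar from widths and bilinear approximation (see Dũng, Temlyakov and Ullrich, 2018). The contribution here is that one symmetric network meets both requirements at nearly their combined cost.

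Some questions remain. A factor $\log^2(1/\varepsilon)$ separates the bounds for very deep networks when $\alpha\ge d/2$. The upper bound needs $L_0(\alpha,d)$ layers and large weights, so it does not cover networks with one hidden layer. The theorems also concern Hölder classes and ReLU networks, whereas (1) is stated for abstract classes. It would be useful to know whether an additive bound holds for Barron classes.

## References

- Alon, N. and Klartag, B. (2017). Optimal compression of approximate inner products and dimension reduction. *FOCS*.
- Altabaa, A. and Lafferty, J. (2024). Approximation of relation functions and attention mechanisms. arXiv:2402.08856.
- Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.
- Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.
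- DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* 305.
- Dũng, D., Temlyakov, V. and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.
- Jain, V. (2026). The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.
- Kashin, B. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.
- Li, Y., Zhang, Z., Ying, Y. and Zhou, D.-X. (2026). Approximation in contrastive representation learning. arXiv:2610.15388.
- Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44.
- Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53.
- Milnor, J. (1963). *Morse Theory*. Princeton University Press.
- Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
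- Okuno, A., Kim, G. and Shimodaira, H. (2019). Graph embedding with shifted inner product similarity and its improved approximation capability. *AISTATS*; arXiv:1810.03463.
- Shen, Z., Yang, H. and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.* 157.
- Siegel, J. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR* 24.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.
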